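# A Strict Order Hierarchy for Intensity Expansions with Monotone Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many orders of interaction are needed to approximate a marginalized intensity by iterated integrals. We construct four-dimensional linear Hawkes processes with exponential kernels, indexed by an event rate $n\to\infty$, for which the answer is all or nothing. For any given $M$, the parameters can be chosen such that order $M+1$ recovers the latent contribution to the intensity with vanishing relative error. Order $M$, with arbitrary kernels and any monotone link function, then does asymptotically no better than replacing this contribution by a constant. In a second family the transition occurs at order $(1+o(1))\log n/\log\log n$. In that family, for any fixed order of at least two and large $n$, the expected likelihood with unrestricted kernels favours a coordinate of which the target is locally independent. The lower bounds rest on the sensitivity of polynomial threshold functions, and for growing orders on a recent preprint proving the Gotsman–Linial conjecture.

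## 1 Introduction

This paper concerns the interactions needed to describe a partially observed Hawkes process. Figure 1a sketches the kind of data we have in mind. Events of type $a$ set off short bursts of events of types $c$ and $b$. A latent process $h$ produces further $b$-events on a slower time scale.

```
a   |           |              |
c    ||          |              |||           a ──> c ──> b <── h
b      ||   *     |    *  *        ||   *
                 (a)                                 (b)
```

Figure 1: (a): Sketch of the events, with the children of $h$ drawn as stars. (b): The local independence graph.

Someone who observes $b$ and $c$ can pick out the stars by eye, since they are the $b$-events with no $c$-event just before them. Their recent number shows how active $h$ is, and hence reveals the intensity of $b$. Can a model built from pairs or triples of events do the same? And if it cannot, what will a test based on that model conclude about $a$?

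These questions arise from (Thams 2019), where marginalized intensities are approximated by **expansions**

$$
\theta^0+\sum_{m=1}^{M}\sum_{|\alpha|=m}\int_{(-\infty,t)^m}\theta^\alpha(t-s_1,\dots,t-s_m)\,N^{\alpha_1}(\mathrm ds_1)\cdots N^{\alpha_m}(\mathrm ds_m). \tag{1}
$$

There, expansions of unbounded **order** $M$ are shown to be dense. Local independence is then tested by fitting order 2 and examining the kernels that involve $a$. (Thams and Hansen 2021) pass (1) through a **link function** and prove density in the sense of convergence in probability. Neither theorem says how large $M$ must be.

We determine the required order for a family of processes on the graph in Figure 1b, as the number of bursts grows. It is governed by the rate $\Lambda$ of bursts with at least $M$ events of type $c$. If $\Lambda$ is small, order $M$ suffices with the identity link. If $\Lambda$ is large, no choice of kernels and monotone link extracts the latent signal. Here "small" and "large" are up to factors exponential in $M$ and polylogarithmic in the event rate.

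Thus no order is adequate for all linear Hawkes processes on this one graph, whichever monotone link is used. We also show that the population versions of the tests in both papers can detect an edge that is not there.

The link is the main difficulty. A polynomial may be a poor approximation in mean square only because it is sometimes very large, and a link can absorb such values. We must therefore control the level sets of the polynomial.

Local independence graphs are developed in (Didelez 2008; Mogensen et al. 2018), and a related chaos representation is given in (Cohen 2012). (Christgau et al. 2023) construct a test whose level is guaranteed when certain nuisance processes, among them the marginalized intensity, are estimated at sufficient rates. To our knowledge, no lower bound on the order in (1) that allows a link function has appeared.

Order lower bounds for thresholded polynomials go back to (Minsky and Papert 1969). In statistics, bounds for low-degree estimators usually concern mean square error (Schramm and Wein 2022). (Diakonikolas et al. 2025) treat thresholded polynomials in non-Gaussian component analysis. The Boolean tools we use are credited in Section 4.

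Section 2 defines the models and the process. Section 3 states the main theorem and proves the upper bound. Section 4 proves a lemma about polynomials on the cube, from which Section 5 derives the lower bound. Section 6 treats local independence tests, and Section 7 is a discussion.

## 2 Expansions and a process with bursts

Section 2.1 introduces the class of approximations and Section 2.2 the process. By stationarity we work at time 0. The letter $C$ denotes absolute constants, whose value may change between occurrences.

### 2.1 Expansions and predictors

For a set $O$ of coordinates, a **configuration** is a locally finite counting measure on $\mathbb R\times O$. Let $\mathcal F^O$ be generated by the events of types in $O$ before time 0.

**Definition 2.1.** A **finite-memory expansion** of order $M$ in $O$ is a function of a configuration given by (1) at $t=0$, with $\alpha\in O^m$ and measurable kernels of bounded support. An **expansion** is a limit in probability of finite-memory expansions of the same order. ∘

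This includes tensor spline models and all almost surely absolutely convergent sums (1). The lower bound uses only one property of a finite-memory expansion $p$. For a configuration $x$ and finite configurations $\xi_1,\dots,\xi_m$,

$$
z\mapsto p\Big(x+\sum_i z_i\xi_i\Big)\quad\text{is a polynomial of degree at most }M\text{ on }\{0,1\}^m. \tag{2}
$$

Indeed, each term of (1) is multilinear in at most $M$ copies of the configuration.

**Definition 2.2.** An $\mathcal F^{b,c}$-measurable variable $f$ is a **predictor of order $M$ and width $k$** if, for every $y>0$, the event $\{f>y\}$ is determined by the signs of $k$ expansions of order $M$ in $\{b,c\}$. Signs take values in $\{-1,0,1\}$, and the expansions may depend on $y$. ∘

**Example 2.3.** If $\varphi$ is monotone and $p$ is an expansion, then $\varphi(p)$ has width 1. A ratio $p/q$ has width 2, using $q$ and $p-yq$. A maximum of $k$ expansions, each with its own monotone link, has width $k$. ∘

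### 2.2 The process

Let $n\ge3$ and $1/n\le w\le1$, and put

$$
\gamma=\log n,\qquad \beta=n^7,\qquad g_\beta(t)=\beta e^{-\beta t}\mathbb 1_{t>0}.
$$

Let $N$ be the stationary linear Hawkes process with intensities

$$
\lambda^a_t=n,\qquad \lambda^h_t=1,\qquad \lambda^c_t=1+w\int g_\beta(t-s)N^a(\mathrm ds),\qquad \lambda^b_t=1+F_t+\gamma S_t,
$$

where

$$
F_t=\int g_\beta(t-s)N^c(\mathrm ds),\qquad S_t=\int g_1(t-s)N^h(\mathrm ds).
$$

It exists because its graph is acyclic. We write $\lambda,F,S$ for $\lambda_0^b,F_0,S_0$. The object to be approximated is the **marginal intensity**

$$
\bar\lambda=\mathbb E[\lambda\mid\mathcal F^{b,c}]=1+F+\gamma\,\mathbb E[S\mid\mathcal F^{b,c}].
$$

The law of $S$ does not depend on $n$ or $w$. It has all moments, $\mathbb ES=1$ and $\operatorname{Cov}(S_t,S_0)=e^{-|t|}/2$.

We use the cluster representation (Hawkes and Oakes 1974). An $a$-event has Poisson$(w)$ children of type $c$. A $c$-event has Poisson$(1)$ children of type $b$, and an $h$-event has Poisson$(\gamma)$ children of type $b$. The descendants of one $a$-event form a **burst**. There are three kinds of $b$-events:

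- **burst events**, which descend from $a$ and have rate $nw$;
- **signal events**, which are children of $h$ and have rate $\gamma$;
- **background events**, which are immigrants or children of $c$-immigrants and have rate 2.

At a typical time no burst is in progress, since

$$
\mathbb E\min(F,1)\le(n+1)\int\min(g_\beta,1)=\frac{(n+1)(1+\log\beta)}{\beta}\to0 .
$$

Consequently

$$
\lambda/\gamma-S\to0\quad\text{in probability as }n\to\infty. \tag{3}
$$

## 3 The order threshold

We begin with the main theorem. Part (a) is proved in Section 3.1, and part (b) in Sections 4 and 5. Put

$$
\Lambda=\frac{nw^M}{M!},\qquad \kappa=\min_z\mathbb E|S-z|>0 .
$$

Up to a factor between $e^{-1}$ and 1, $\Lambda$ is the rate of bursts with at least $M$ events of type $c$.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds for the process of Section 2.2 and $1\le M\le\log n$.*

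*(a) Some expansion $p$ of order $M$ in $\{b,c\}$ satisfies*
$$\mathbb E|\bar\lambda-p|\le C_0\gamma^{3/4}+C_0^M\Lambda .$$

*(b) Let $n\to\infty$, with $w,M,k$ depending on $n$ in such a way that*
$$k\,\gamma^2\,C_0^M\,\Lambda^{-1/4}\to0. \tag{4}$$
*Then, uniformly over predictors $f$ of order $M$ and width $k$,*
$$\mathbb E|\bar\lambda-f|\ge(\kappa-o(1))\,\gamma .$$

The constant $\kappa$ is optimal. If $z_0$ is a median of $S$, the first-order expansion $1+F+\gamma z_0$ has error at most $\kappa\gamma$, and it does not use the past of $b$ at all. Under (4), nothing is gained over this trivial choice.

**Corollary 3.2 (Strict hierarchy).** *Fix $M\ge1$, let $w=n^{-2/(2M+1)}$ and let $n\to\infty$. Some expansion of order $M+1$ has error $o(\gamma)$. Every predictor of order $M$ and width at most $n^{1/(9M+5)}$ has error at least $(\kappa-o(1))\gamma$.*

*Proof.* Up to constants depending on $M$, $\Lambda$ equals $n^{1/(2M+1)}$ at order $M$ and $n^{-1/(2M+1)}$ at order $M+1$. □

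**Corollary 3.3 (Sharp threshold).** *Let $w=1$, fix $\varepsilon\in(0,1)$ and let $n\to\infty$. Some expansion of order $\lceil(1+\varepsilon)\log n/\log\log n\rceil$ has error $o(\gamma)$. Every predictor of order at most $(1-\varepsilon)\log n/\log\log n$ and width at most $n^{\varepsilon/5}$ has error at least $(\kappa-o(1))\gamma$.*

*Proof.* At the two orders, Stirling's formula gives $\Lambda=n^{-\varepsilon+o(1)}$ and $\Lambda=n^{\varepsilon+o(1)}$ respectively, while $C_0^M=n^{o(1)}$. The classes are nested in the order. □

### 3.1 Counting isolated events

Put $\delta=\gamma^{-1/2}$, $\tau=n^{-6}$ and $I=[-\delta,0)$. Let $Y$ be the number of signal events in $I$, divided by $\delta$. This unobserved variable is a good estimate of $\gamma S$.

**Lemma 3.4.** *We have $\mathbb E(Y-\gamma S)^2\le2\gamma^{3/2}$ and $\mathbb EY^4\le C\gamma^4$.*

*Proof.* Given $N^h$, the variable $\delta Y$ is Poisson with mean $\gamma\int_IS_t\,\mathrm dt$. Since $\mathbb E(S_t-S_0)^2\le|t|$, the mean square error is at most $\gamma/\delta+\gamma^2\delta=2\gamma^{3/2}$. The fourth moment bound follows from $\gamma\delta\ge1$ and $\mathbb ES^4<\infty$. □

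We approximate $Y$ by observable variables of the form

$$
q_G=\frac1\delta\int_I G\big(N^c(t-\tau,t)\big)\,N^b(\mathrm dt),
$$

where $G$ is a function on the nonnegative integers with $G(0)=1$.

Expectations of such sums follow from the Mecke formula (Last and Penrose 2017, Theorem 4.1). Let $J'$ have the law of $N^c(0,\tau)$.

- Seen from a signal event or a $b$-immigrant, the argument of $G$ has the law of $J'$.
- Seen from a child of a $c$-event, the argument has three contributions. The parent is counted, except with probability $e^{-\beta\tau}=e^{-n}$. The siblings of the parent contribute at most $J\sim\text{Poisson}(w)$, and nothing if the parent is an immigrant. The other clusters contribute an independent copy of $J'$.

An $a$-event at $s$ has Poisson$(wv(s))$ children in $(0,\tau)$, where $0\le v\le1$ and $\int v=\tau$. By convexity of the exponential, for $z\ge0$,

$$
\mathbb E(1+z)^{J'}\le\exp\big(\tau z+n\tau(e^{wz}-1)\big). \tag{5}
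$$

**Lemma 3.5.** *We have $\mathbb E|\lambda-\bar\lambda|\le C\gamma^{3/4}$.*

*Proof.* Take $G=\mathbb 1_{\{0\}}$. Summing over the three kinds of events gives
$$\mathbb E|q_G-Y|\le\gamma(n+1)\tau+2+ne^{-n}\le C.$$
By Lemma 3.4, $f_*=1+F+q_G$ satisfies $\mathbb E|\lambda-f_*|\le C\gamma^{3/4}$. As $f_*$ is $\mathcal F^{b,c}$-measurable, Jensen's inequality gives the same bound for $\mathbb E|\bar\lambda-f_*|$. □

To obtain a finite order we truncate the inclusion–exclusion formula for $\mathbb 1_{\{0\}}$. A similar alternating sum underlies (Thams 2019, Proposition 5.7).

*Proof of Theorem 3.1(a).* Let $r=M-1$ and $G(j)=\sum_{l=0}^r(-1)^l\binom jl$. Then $q_G$ is an expansion of order $M$. For $j\ge1$ we have $|G(j)|=\binom{j-1}{r}$, and for all $j$ we have $|G(j)|\le2^j$ and $|G(j)-1|\le2(2^j-1)$. Summing over signal, background and burst events,

$$
\mathbb E|q_G-Y|\le2\gamma\big(\mathbb E2^{J'}-1\big)+3\,\mathbb E2^{J'}+nw\Big(e^{-n}+\mathbb E\binom{J+J'}{r}\Big).
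$$

By (5), $\mathbb E2^{J'}\le1+Cn\tau$, so all terms except the binomial one are bounded by an absolute constant.

For $r=0$ the binomial term equals $\Lambda$. For $r\ge1$, use $\binom jr\le z^{-r}(1+z)^j$ with $z=r/w$. Then $\mathbb E(1+z)^J=e^r$. The right side of (5) is bounded, since $r\le\log n$ and $w\ge1/n$. Hence

$$
nw\,\mathbb E\binom{J+J'}{r}\le C\,nw\,(ew/r)^r\le C^M\Lambda .
$$

Take $p=1+F+q_G$. Then $\mathbb E|\bar\lambda-p|\le\mathbb E|\lambda-p|=\mathbb E|\gamma S-q_G|$, and Lemma 3.4 completes the proof. □

## 4 Polynomials on the cube

In this section we show that flipping one of many bits rarely changes a low-degree polynomial by an appreciable fraction of its value. Section 4.1 proves this, and Section 4.2 transfers it to Poisson samples.

Let $z$ be uniform on $\{-1,1\}^m$, and let $z^i$ be $z$ with coordinate $i$ flipped. The **average sensitivity** of a subset $A$ of the cube is
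$$\partial A=\mathbb E\,\#\{i:\mathbb 1_A(z)\ne\mathbb 1_A(z^i)\}.$$
We use the asymptotic form of the Gotsman–Linial conjecture, proved in the preprint (OpenAI 2026).

**Theorem 4.1.** *If $Q$ is a real polynomial of degree at most $d$ on $\{-1,1\}^m$, then $\partial\{Q\ge0\}\le8d\sqrt m$.*

For $d>m$ this is trivial, and by taking complements it also covers strict inequalities. We further use Bonami's inequality $\mathbb EQ^4\le9^d(\mathbb EQ^2)^2$ (O'Donnell 2014, Chapter 9).

### 4.1 Relative sensitivity

**Lemma 4.2.** *Let $P$ have degree at most $d$, where $d\ge1$. Let $0<\varepsilon\le1$, and let $i$ be uniform on $\{1,\dots,m\}$ and independent of $z$. Then*
$$
\mathbb P\big(|P(z^i)-P(z)|>\varepsilon|P(z)|\big)\le C^d\varepsilon^{-1}m^{-1/4}.
$$

Relative notions of sensitivity appear in (Kane 2014; Kabanets et al. 2017), with a worse dependence on $d$. The dichotomy used below, between many disjoint monomials and a small set of variables meeting them all, comes from (Razborov and Viola 2013; Meka et al. 2016). The latter paper also derives small-ball bounds from sensitivity; see (Grebennikov 2026) for recent progress. The repeated restrictions follow (Diakonikolas et al. 2009).

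*Proof.* We may assume $m\ge16$. Put $K=m^{2d}$ and $r=\lceil\sqrt m\rceil$. There are at most $K/8$ multilinear monomials of degree at most $d$.

We reveal coordinates of $z$ in rounds, until the order of magnitude of $P(z)$ is essentially known. The *current polynomial* is $P$ with the revealed values substituted.

*One round.* If the current polynomial vanishes identically, stop. Otherwise rescale it to have mean square 1, and keep this scale throughout the round. It is then bounded by $K$ in absolute value, and so are its restrictions.

Run through $l=d,d-1,\dots,1$, maintaining the property

$$
\text{the coefficients of degree greater than }l\text{ have absolute sum at most }K^{-l}/4. \tag{6}
$$

This is vacuous for $l=d$. Call a monomial of degree $l$ *heavy* if its coefficient has absolute value at least $K^{-l}$. If there are $r$ disjoint heavy monomials, stop.

Otherwise, reveal the variables in a maximal disjoint family of heavy monomials. There are fewer than $lr$ such variables, and every heavy monomial contains one of them. The coefficients of degree at least $l$ now have absolute sum at most $K^{-l}(K/8+1/4)$, which gives (6) for $l-1$.

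If we reach $l=0$, the current polynomial is everywhere within $1/4$ of its constant term. Stop if that term has absolute value at least $3/8$. Otherwise the round *fails*, and we begin another.

*The number of rounds.* Let $Z$ be the mean square of the current polynomial at the end of a round. It is a conditional expectation of the square of the polynomial with which the round began. Hence $\mathbb EZ=1$, and $\mathbb EZ^2\le9^d$ by Bonami's inequality. The Paley–Zygmund inequality gives $\mathbb P(Z>1/2)\ge9^{-d}/4$.

On failure we have $Z\le(5/8)^2<1/2$. If we allow $\lceil4\cdot9^d\log m\rceil$ rounds, they therefore all fail with probability at most $1/m$. Each round reveals at most $d^2r$ coordinates, so at most $C^d\sqrt m\log m$ are revealed in total.

*The magnitude after stopping.* Condition on the revealed values, and suppose that we stopped with current polynomial $Q\not\equiv0$. The remaining coordinates are uniform. We claim that

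$$
K^{-d}/2\le|Q(z)|\le K \tag{7}
$$

except with probability $C^dm^{-1/4}$. If we stopped at $l=0$, then $|Q|\ge1/8$ everywhere and the claim holds.

Otherwise, let $B_1,\dots,B_r$ be the variable sets of the disjoint heavy monomials, each of size $l$. Fix all variables outside their union, and put $A=\{|Q|<K^{-l}/2\}$.

Whatever the values outside $B_j$, property (6) shows that the monomial on $B_j$ has a coefficient of absolute value at least $3K^{-l}/4$ in the resulting function of $B_j$. Some assignment to $B_j$ therefore leads to a point outside $A$. Thus resampling a uniformly chosen block moves $z$ from $A$ to its complement with probability at least $2^{-l}\mathbb P(A)$.

Resampling the block one coordinate at a time bounds the same probability by $\partial A/r$. The set $A$ is defined by a polynomial of degree at most $2d$ in $lr$ variables. Theorem 4.1 gives
$$
\mathbb P(A)\le2^l\cdot16d\sqrt{lr}/r\le C^dm^{-1/4},
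$$
which proves the claim.

*Conclusion.* Consider the sets $\{Q\ge y\}$ and $\{-Q\ge y\}$, where $y$ ranges over the integer powers of $1+\varepsilon$ in $[K^{-d}/4,2K]$. There are at most $Cd^2\varepsilon^{-1}\log m$ such sets.

Suppose that (7) holds, that $i$ is unrevealed and that $|Q(z^i)-Q(z)|>\varepsilon|Q(z)|$. Then one of these sets separates $z$ from $z^i$. By Theorem 4.1, this has probability at most $Cd^3\varepsilon^{-1}m^{-1/2}\log m$.

If we stopped with $Q\equiv0$, flipping an unrevealed coordinate changes nothing. It remains to add the probabilities that all rounds fail, that $i$ is revealed, and that (7) fails. This gives the stated bound. □

**Remark.** (Kane 2014) proves $\partial\{Q\ge0\}\le C_d\sqrt m\,(\log m)^{C_d}$ for $m\geq2$, where $C_d$ depends only on $d$. With this in place of Theorem 4.1, the same proof gives the bound $C_d\varepsilon^{-1}m^{-1/5}$. That is enough for the lower bounds in Corollaries 3.2 and 3.3 and Theorem 6.1 when order and width are bounded. ∘

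### 4.2 Poisson samples

**Corollary 4.3.** *Let $p$ be a finite-memory expansion of order $M$, and let $x$ be a configuration. Let $Z$ be the sum of a Poisson$(\mu)$ number of independent copies of a random finite configuration, and let $\zeta$ be one further independent copy. For $0<\varepsilon\le1$,*
$$
\mathbb P\big(|p(x+Z+\zeta)-p(x+Z)|>\varepsilon|p(x+Z)|\big)\le C^M\varepsilon^{-1}\mu^{-1/4}.
$$

*Proof.* Draw $m\sim\text{Poisson}(2\mu)$ copies, and form $Z$ by keeping each with probability $1/2$. The discarded copies form an independent Poisson$(\mu)$ sample. So $\mu$ times the probability in question is the expected number of discarded copies whose addition changes $p(x+Z)$ by more than $\varepsilon|p(x+Z)|$.

Given the copies, (2) and Lemma 4.2 bound this expected number by $C^M\varepsilon^{-1}m^{3/4}$. Finally, $\mathbb Em^{3/4}\le(2\mu)^{3/4}$. □

## 5 The lower bound

An isolated $b$-event looks quite unlike a burst, in which every $b$-event has a parent in $c$. Section 5.1 shows that an expansion of order $M$ nevertheless sees such an event as a signed combination of bursts, and so barely reacts to it. Section 5.2 removes the recent signal events, and Section 5.3 derives the error bounds.

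### 5.1 Adding one event

Let $\iota_t^v$ denote a single event of type $v$ at time $t$, and let $X$ be the sum of all bursts.

**Proposition 5.1.** *Let $p$ be a finite-memory expansion of order $M$ in $\{b,c\}$, and let $x$ be a configuration. Let $T$ be independent of $X$, with a density bounded by 1. Then*
$$
\mathbb P\Big(|p(x+X+\iota^b_T)-p(x+X)|>\tfrac12|p(x+X)|\Big)\le C^M\Lambda^{-1/4}.
$$

*Proof.* Given $T$, draw $T_1,\dots,T_M$ independently and uniformly from $(T-1/\beta,T)$. For $A\subseteq\{1,\dots,M\}$ put $\xi_A=\sum_{i\in A}\iota^c_{T_i}$, and write $y=x+X$. By (2), the mixed difference of $p$ in the $M+1$ directions $\iota_T^b,\iota_{T_1}^c,\dots,\iota_{T_M}^c$ vanishes. That is,

$$
p(y+\iota^b_T)-p(y)=\sum_{A\ne\emptyset}(-1)^{|A|+1}\big[p(y+\iota^b_T+\xi_A)-p(y+\xi_A)\big]. \tag{8}
$$

The right side involves fewer than $2^{M+1}$ added configurations $\zeta$, each of the form $\iota_T^b+\xi_A$ or $\xi_A$ with $A\ne\emptyset$. By a union bound, it suffices to show for each of them that

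$$
\mathbb P\big(|p(y+\zeta)-p(y)|>2^{-M-2}|p(y)|\big)\le C^M\Lambda^{-1/4}. \tag{9}
$$

Fix $A$ with $|A|=j\geq1$. The bursts form a Poisson process of finite configurations. Label the $c$-events of each burst in random order. Consider the bursts with exactly $j$ such events, at $t_1,\dots,t_j$, of which the first has exactly one child, at $t$, and the others have none. Their intensity with respect to Lebesgue measure in $(t,t_1,\dots,t_j)$ is

$$
n\,e^{-w}\frac{w^j}{j!}\,e^{-j}\,g_\beta(t-t_1)\int\prod_{i=1}^jg_\beta(t_i-s)\,\mathrm ds. \tag{10}
$$

Suppose that every $t_i$ lies in $(t-1/\beta,t)$. Restricting $s$ to $(t-2/\beta,t-1/\beta)$ shows that (10) is at least
$$
e^{-3j-2}\,\frac{nw^j}{j!}\,\beta^j\ \ge\ \mu\beta^j,\qquad\text{where }\mu=e^{-3M-2}\Lambda .
$$
The density of $(T,(T_i)_{i\in A})$ is at most $\beta^j$ on this set and vanishes elsewhere. Hence the intensity measure of the bursts dominates $\mu$ times the law of $\iota_T^b+\xi_A$.

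A Poisson$(1)$ variable takes the values 0 and 1 with equal probability. Integrating $t$ out of (10) therefore gives the intensity of bursts with $j$ events of type $c$ and no $b$-events. So the same domination holds for the law of $\xi_A$.

In either case, $X$ can be realized as the sum of a Poisson$(\mu)$ number of independent copies of $\zeta$ and an independent remainder. Condition on the remainder. Corollary 4.3 then gives (9). □

### 5.2 Removing the recent signal

Let $N^\circ$ be obtained from $(N^b,N^c)$ by deleting all children of the $h$-events in $[-\gamma,0)$. It is independent of the restriction of $N^h$ to that interval.

The law of $N^\circ$ is the law of $(N^b,N^c)$ conditioned on $N^h[-\gamma,0)=0$, an event of positive probability. Thus every expansion is almost surely defined at $N^\circ$, and convergence in probability carries over.

**Proposition 5.2.** *For every expansion $p$ of order $M$ in $\{b,c\}$,*
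$$
\mathbb P\big(\operatorname{sgn}p(N)\ne\operatorname{sgn}p(N^\circ)\big)\le\gamma^2C^M\Lambda^{-1/4}.
$$

*Proof.* First let $p$ have finite memory. Let $H$ be the number of deleted events, so that $\mathbb EH=\gamma^2$. Given $N^h$ and the number of children of each $h$-event, the deleted times are independent, with densities bounded by 1. They are also independent of $X$.

Restore the deleted events one at a time. At each step apply Proposition 5.1, conditionally on everything except $X$ and the time being restored. Except with probability $\gamma^2C^M\Lambda^{-1/4}$, we obtain

$$
p(N)=\rho\,p(N^\circ)\quad\text{for some }\rho\in[2^{-H},2^H]. \tag{11}
$$

For general $p$, choose finite-memory expansions that converge to $p$ almost surely at both $N$ and $N^\circ$. With probability at least $1-\gamma^2C^M\Lambda^{-1/4}$, infinitely many of them satisfy (11). Then so does $p$, because the range of $\rho$ is compact. Finally, (11) implies that the signs agree. □

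### 5.3 From signs to errors

We treat the absolute error together with the loss belonging to the point process likelihood,
$$
D(x,z)=x\log(x/z)-x+z .
$$
Put $\kappa'=\mathbb ED(S,1)=\mathbb E[S\log S]>0$. Take $C_0$ at least as large as the constant in Proposition 5.2.

**Proposition 5.3.** *Under (4), uniformly over nonnegative predictors $f$ of order $M$ and width $k$,*
$$
\mathbb E|\lambda-f|\ge(\kappa-o(1))\gamma\qquad\text{and}\qquad\mathbb ED(\lambda,f)\ge(\kappa'-o(1))\gamma .
$$

*Proof.* It suffices to consider an arbitrary sequence of such predictors. Fix $y>0$, and put $\pi=\mathbb P(f>\gamma y)$.

Apply Proposition 5.2 to the $k$ expansions that determine $\{f>\gamma y\}$. By (4), this event differs with probability $o(1)$ from an event determined by $N^\circ$. The latter event is independent of
$$S^\circ=\int_{[-\gamma,0)}e^u\,N^h(\mathrm du).$$
Moreover, $\mathbb E(S-S^\circ)=e^{-\gamma}\to0$. Together with (3), this gives

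$$
\mathbb E\big[\chi(\lambda/\gamma)\mathbb 1_{f>\gamma y}\big]=\pi\,\mathbb E\chi(S)+o(1) \tag{12}
$$

for every bounded $\chi$ that is almost surely continuous at $S$. The corresponding statement holds for the complementary event.

Both losses are homogeneous of degree one. For $x,z\ge0$ they have the form
$$
\ell(x,z)=\int_0^\infty\big[u_y(x)\mathbb 1_{z\le y}+v_y(x)\mathbb 1_{z>y}\big]\,\mathrm dy .
$$
For the absolute error, $u_y(x)=\mathbb 1_{x>y}$ and $v_y(x)=\mathbb 1_{x\le y}$. For $D$, $u_y(x)=(x-y)_+/y$ and $v_y(x)=(y-x)_+/y$.

When $y$ is not an atom of $S$, apply (12) to $v_y$ and its complementary version to $\min(u_y,L)$, and then let $L\to\infty$. The expected integrand at $(\lambda/\gamma,f/\gamma)$ has limit inferior at least $\min\{\mathbb Eu_y(S),\mathbb Ev_y(S)\}$. By Fatou's lemma,

$$
\liminf\gamma^{-1}\mathbb E\ell(\lambda,f)\ge\int_0^\infty\min\{\mathbb Eu_y(S),\mathbb Ev_y(S)\}\,\mathrm dy .
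$$

Let $z_0$ be a median of $S$ for the absolute error, and let $z_0=\mathbb ES=1$ for $D$. The minimum equals $\mathbb Ev_y(S)$ for $y<z_0$ and $\mathbb Eu_y(S)$ for $y>z_0$. The integral is therefore $\mathbb E\ell(S,z_0)$, which is $\kappa$ or $\kappa'$ respectively. □

*Proof of Theorem 3.1(b).* Replacing $f$ by its positive part preserves order and width and does not increase the error. Now combine Proposition 5.3 with Lemma 3.5. □

**Remark.** The failure is not caused by rare large errors. By Lemma 3.5, (12) also holds with $\bar\lambda$ in place of $\lambda$. Thus each event $\{f>\gamma y\}$ is asymptotically independent of $\bar\lambda/\gamma$, whose limit law is nondegenerate. In particular, $(f-\bar\lambda)/\gamma$ does not even tend to zero in probability. ∘

## 6 Consequences for local independence tests

We now compare models with and without a coordinate that ought to be irrelevant. Recall that $a\not\to b\mid b,c$ means that adding the past of $a$ to that of $b$ and $c$ leaves the intensity of $b$ unchanged.

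A nonnegative function $f$ of the past defines an intensity model by shifting time. Its expected log-likelihood per unit time is $\mathbb E[\lambda\log\lambda-\lambda]-R(f)$, where
$$R(f)=\mathbb ED(\lambda,f).$$

The test of (Thams 2019) uses the identity link and includes interactions with the tested coordinate. The test of (Thams and Hansen 2021) includes the tested coordinate only to first order, and allows a link. One of their choices is the link with $\varphi(x)=x$ for $x\ge1$ and $\varphi(x)=e^{x-1}$ for $x<1$. Parts (b) and (c) below address the two tests in turn.

**Theorem 6.1.** *Let $w=1$, fix $\varepsilon\in(0,1)$, and let $n\to\infty$ with $1\le M\le(1-\varepsilon)\log n/\log\log n$.*

*(a) Uniformly over nonnegative predictors $f$ of order $M$ and width at most $n^{\varepsilon/5}$, we have $R(f)\ge(\kappa'-o(1))\gamma$.*

*(b) We have $a\not\to b\mid b,c$. Yet some nonnegative expansion $f$ of order 2 in $\{a,b,c\}$ has $R(f)=O(\gamma^{3/4})$.*

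*(c) Add a coordinate $a'$ without children, with intensity $\varphi(nU_t)$, where*
$$U_t=\int g_\beta(t-s)N^b(\mathrm ds)-n^4F_t .$$
*Then $a'\not\to b\mid b,c$. Yet some expansion $f\ge1$ of order 1 in $\{c,a'\}$ has $R(f)=O(\gamma^{3/4})$.*

In (c) we have $f=\varphi(f)$, and the whole five-dimensional process is a nonlinear Hawkes process with link $\varphi$.

Hence, for large $n$, every fit whose expected log-likelihood is within $\kappa'\gamma/2$ of the supremum has a nonzero kernel involving the tested coordinate. This holds for the first test when $M\ge2$, and for the second when $M\ge1$. In the second case the spurious edge $a'\to b$ is the reverse of a true edge.

Both constructions use the following lemma.

**Lemma 6.2.** *If $q\ge0$ and $\mathbb E|q-Y|=O(1)$, then $f=1+F+\gamma^{3/4}+q$ satisfies $R(f)=O(\gamma^{3/4})$.*

*Proof.* The log-sum inequality gives $D(x+x',z+z')\le D(x,z)+D(x',z')$. Also $D(0,z)=z$ and $D(x,z)\le(x-z)^2/z$. Splitting $q=\min(q,Y)+(q-Y)_+$, we obtain
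$$
R(f)\le\gamma^{-3/4}\,\mathbb E\big(\gamma S-\gamma^{3/4}-Y+(Y-q)_+\big)^2+\mathbb E(q-Y)_+ .
$$
Since $(Y-q)_+\le Y$, Hölder's inequality and Lemma 3.4 give
$$\mathbb E(Y-q)_+^2\le(\mathbb E|q-Y|)^{2/3}(\mathbb EY^4)^{1/3}=O(\gamma^{4/3}).$$
The mean square above is thus $O(\gamma^{3/2})$, again by Lemma 3.4. □

*Proof of Theorem 6.1.* Part (a) is Proposition 5.3, with (4) verified as in Corollary 3.3.

*Part (b).* Given $(N^a,N^c)$, the law of the past of $(N^h,N^b)$ depends only on the past of $N^c$. So $S$ is conditionally independent of $\mathcal F^a$ given $\mathcal F^{b,c}$, and $\mathbb E[\lambda\mid\mathcal F^{a,b,c}]=\bar\lambda$. By stationarity the same holds at every time, which proves local independence.

The idea of the construction is that a burst has many possible numbers of $c$-events, but exactly one root. Let $B=N^b(I)$. Let $W$ count the ordered pairs of distinct $a$-events in $[-2,0)$ at distance less than $\tau$. Define

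$$
q=\frac1\delta\left[\int_I\big(1-N^a(t-\tau,t)\big)N^b(\mathrm dt)+\frac{B^2}{n^3}+\frac{n^3W}{4}\right],
$$

which is an expansion of order 2. For $t\in I$ we have $(N^a(t-\tau,t)-1)_+^2\le W$. The integral is therefore at least $-B\sqrt W$, and $q\ge0$ by the inequality of arithmetic and geometric means.

Since $\mathbb EB^2=O(n^2)$ and $\mathbb EW\le4\tau n^2$, the last two terms contribute $o(1)$ to $\mathbb Eq$. The integral differs from $\delta Y$ only through three sources:

- background events;
- burst events at distance at least $\tau$ from their root;
- $a$-events from other clusters in the interval $(t-\tau,t)$.

A burst event follows its root after two exponential delays of rate $\beta$. Hence
$$
\mathbb E|q-Y|\le2+n(1+n)e^{-n}+(n+\gamma+2)n\tau+o(1)=O(1),
$$
and Lemma 6.2 applies.

*Part (c).* Given all other coordinates, the past of $N^{a'}$ is a Poisson process whose intensity is $\mathcal F^{b,c}$-measurable. This gives local independence.

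Let $U^0_t$ be the sum of $g_\beta(t-s)$ over the signal events $s$. We first show that

$$
\mathbb E\big|(U_t)_+-U_t^0\big|=O(1). \tag{13}
$$

Call a $c$-event *exceptional* if the delays $\Delta_i$ of its children satisfy $\sum_ie^{\beta\Delta_i}>n^4$. This requires more than $n^2$ children, or a child with $e^{\beta\Delta_i}>n^2$. Its probability is therefore at most $2n^{-2}$. By the Cauchy–Schwarz inequality, children of exceptional events have rate at most $2(n+1)/n$.

For any other $c$-event $s$, the children contribute at most $n^4g_\beta(t-s)$ to $U_t$, because $g_\beta(t-s-\Delta)\le e^{\beta\Delta}g_\beta(t-s)$. The term $-n^4F_t$ cancels this contribution. So $(U_t)_+-U_t^0$ is bounded above by the contributions of $b$-immigrants and of children of exceptional events. These have mean $O(1)$.

In the other direction,
$$U_t^0-(U_t)_+\le\min(U_t^0,n^4F_t)\le n^2\sqrt{U_t^0F_t}.$$
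The two factors are independent, and the square root is subadditive. The mean is therefore at most
$$n^2\gamma(n+1)\Big(\int\sqrt{g_\beta}\Big)^2=\frac{4n^2\gamma(n+1)}{\beta}=o(1).$$
This proves (13).

Now take $q=N^{a'}(I)/(n\delta)$. We compare it with $Y$ in three steps.

- The conditional Poisson fluctuation of $q$ around $(n\delta)^{-1}\int_I\varphi(nU_t)\,\mathrm dt$ has mean absolute value $O(\sqrt{\gamma/(n\delta)})=o(1)$.
- Since $|\varphi(x)-x_+|\le1$, (13) lets us replace this integral by $\delta^{-1}\int_IU_t^0\,\mathrm dt$, with mean error $O(1)$.
- The latter differs from $Y$ only through the two ends of $I$, with mean error at most $2\gamma/(\beta\delta)$.

Thus $\mathbb E|q-Y|=O(1)$, and Lemma 6.2 completes the proof. □

## 7 Discussion

We have located the order at which expansions begin to approximate a family of marginalized Hawkes intensities. In this family a monotone link does not move the threshold, and neither does passing to ratios of expansions. Every finite order is strictly weaker than the next. The density theorems of (Thams 2019; Thams and Hansen 2021) concern one process at a time, and our results show that they have no version uniform over linear Hawkes processes, even on a fixed graph with four nodes.

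The filtering problem in the example is easy. The predictor $f_*$ of Lemma 3.5 can be computed in one pass through the data. It applies a nonlinear rule around each event and then sums, whereas a link applies a single nonlinear rule after the summation. This suggests models with local nonlinear features as an alternative to raising the order.

The results have limitations. They are asymptotic, we have not optimized the constants, and the processes combine a high event rate with widely separated time scales. Theorem 6.1 concerns the expected likelihood with unrestricted kernels. It does not describe the Wald statistic for a given spline basis, penalty and sample size, and so it does not contradict the reported simulation results. Finally, we do not know whether some Hawkes process on a fixed graph forces the order to grow like a power of the event rate for every monotone link.
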